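\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\bigO}{\mathcal{O}}

\title{A Short Analysis of Multi-Frequency Phase Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the recovery guarantee of Gao and Zhao for
\emph{multi-frequency phase synchronization}, in which $n$ angles are
estimated from noisy pairwise differences seen in $K$ frequency channels.
The guarantee is a correlation of $1-\bigO(K^{-2})$ with the truth, for
sub-Gaussian noise of level up to a constant times $\sqrt{n/\log n}$ and
arbitrary dependence between channels. The existing proof uses leave-one-out
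eigenvectors, the side lobes of the Dirichlet kernel, and the Davis--Kahan
theorem. We replace these by an exact formula for one coordinate of an
eigenvector and two geometric series. The only results quoted are Hoeffding's
inequality and the textbook bound on the norm of a random matrix. The proof
covers every $K\geq1$, with a failure probability bound independent of $K$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\emph{Phase synchronization} \citep{Singer2011} asks for a vector of phases
$z=(e^{\iota\theta_1},\dots,e^{\iota\theta_n})^{\top}$, up to a common
rotation, given noisy values of the products $z_i\bar z_j$. In the
\emph{multi-frequency} version, the data are $K$ Hermitian matrices
\begin{equation}
\label{eq:model}
  H^{(k)}=z^k(z^k)^*+\sigma\Delta^{(k)},\qquad k=1,\dots,K,
\end{equation}
where $z^k=(z_1^k,\dots,z_n^k)^{\top}$ and $\Delta^{(k)}$ is noise.
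\citet{GZ2019} introduced an algorithm, PPE-SPC, that combines the leading
eigenvectors of these matrices through a periodogram. Their main theorem says
that its output has correlation $1-\bigO(K^{-2})$ with $z$ when
$\sigma<c_0\sqrt{n/\log n}$.

In this paper we reprove that theorem, including the entrywise eigenvector
bound that Gao and Zhao import from \citet{ZB2018}. Each of the three steps of
the algorithm is handled by a direct calculation.
\begin{itemize}
\item For the eigenvectors, we solve the eigenvalue equation for a single
  coordinate and sum a geometric series. No auxiliary eigenvector, eigengap
  or perturbation theorem appears.
\item For the periodogram, we compare its values at two points and sum a
  second geometric series. The zeros and side lobes of the Dirichlet kernel
  are not needed, nor are the conditions on $K$ that come with them.
\item For the last eigenvector, we read the error off the eigenvalue equation
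  row by row.
\end{itemize}
The first item is the main simplification. Appendix~\ref{sec:proofs} contains
the complete argument.

\paragraph{Motivation}
An $\ell_2$ bound on the eigenvectors leaves a fraction of the pairs $(i,j)$
uncontrolled, and this fraction does not shrink as $K$ grows. The difficulty
of the theorem is therefore to control individual coordinates. Consider one
channel, rescaled to $yy^*/n+E$, with leading eigenpair $(\lambda,u)$. Let $a$
be the $i$th column of $E$, and let $B$ be $E$ with its $i$th row and column
set to zero. Eliminating the other coordinates from the eigenvalue equation
gives
\begin{equation}
\label{eq:coordinate}
  u_i=\frac{y^*u}{n}\cdot
  \frac{y_i+a^*(\lambda I-B)^{-1}y}{\lambda-a^*(\lambda I-B)^{-1}a}.
\end{equation}
A bound on the norm of $E$ controls everything here except
$a^*(\lambda I-B)^{-1}y$. In that term, the vector paired with $a$ depends on
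$a$ only through the \emph{scalar} $\lambda$. Expanding in powers of
$1/\lambda$ removes this dependence: given $B$, each coefficient $a^*B^my$ is
a sum of independent random variables.

\paragraph{Notations}
We write $K$ for the $k_{\mathrm{max}}$ of \citet{GZ2019}, $\iota$ for the
imaginary unit, $e_i$ for the standard basis vectors, and $\C_1^n$ for the set
of vectors whose entries have modulus one. The norm $\|\cdot\|_2$ is Euclidean
for vectors and spectral for matrices, and
$\Corr(v,z)=|v^*z|/(\|v\|_2\|z\|_2)$. A leading eigenvector is any eigenvector
for the largest eigenvalue, scaled to have norm $\sqrt n$. The sub-Gaussian
norm of a real random variable $\xi$ is
$\inf\{s>0:\mathbb{E}\exp(\xi^2/s^2)\leq2\}$. Constants in $\bigO(\cdot)$ are
absolute, and $n\geq2$.

\section{Related Work}
\label{sec:related}

\paragraph{Entrywise eigenvector bounds}
The closest earlier argument is the proof of Theorem~8 of \citet{ZB2018}. For
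each $i$, it introduces the leading eigenvector of the matrix whose $i$th row
and column of noise have been removed. It bounds the eigengap of that matrix
and one coordinate of its eigenvector, and uses the Davis--Kahan theorem to
compare the actual eigenvector both with the auxiliary one and with $z$. This
\emph{leave-one-out} method is developed in far greater generality by
\citet{AFWZ2020}, \citet{CCFM2021}, \citet{Ling2022} and \citet{BV2024}. We
keep its source of independence, one row against the rest, and dispense with
the auxiliary eigenvectors.

A second method expands the eigenvector in a Neumann series in the full noise
matrix \citep{EKYY2013,EBW2018,CTP2019}. It needs bounds on the entries of
$E^my$, which are polynomials of degree $m$ in the noise, and these come from
combinatorial moment estimates. The theorem of \citet{CTP2019}, for example,
asks for a ratio of signal to noise norm exceeding $(\log n)^{\xi}$ with
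$\xi>1$, whereas here that ratio may be of order $\sqrt{\log n}$. We borrow the
series, but apply it after eliminating a coordinate, so that only linear forms
in the removed column have to be estimated. The elimination is the Schur
complement calculation used by \citet{ESY2009} to delocalize eigenvectors of
Wigner matrices. Both devices are thus known. Our contribution is to combine
them into a proof of a few lines that covers the whole noise range.

\paragraph{Synchronization with several frequencies}
\citet{BCS2015} couple the frequencies by semidefinite programming, and
\citet{PWBM2018} by message passing. More recently, \citet{CK2025} computed
asymptotic error rates of spectral algorithms that use a fixed number of
frequencies, and \citet{Li2026} proved low-degree computational lower bounds.
These two works concern noise of order $\sqrt n$ and do not give the bound
studied here. We know of no earlier proof of it other than that of
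\citet{GZ2019}, whose division into three steps we retain.

\section{Algorithm}
\label{sec:algorithm}

We recall PPE-SPC \citep[Algorithm~1]{GZ2019}. Its input is
$H^{(1)},\dots,H^{(K)}$.

\medskip
\noindent\textbf{Step~1.} For each $k$, compute a leading eigenvector
$u^{(k)}$ of $H^{(k)}$ and put $W^{(k)}=u^{(k)}(u^{(k)})^*$.

\medskip
\noindent\textbf{Step~2.} For each $i<j$, let $\hat\theta_{ij}$ be any
maximizer of the periodogram
\[
  P_{ij}(\phi)=\Bigl|\mathrm{Re}\sum_{k=1}^K W^{(k)}_{ij}e^{-\iota k\phi}\Bigr|.
\]

\noindent\textbf{Step~3.} Let $\widehat H$ be the Hermitian matrix with unit
diagonal and $\widehat H_{ij}=e^{\iota\hat\theta_{ij}}$ for $i<j$. Compute a
leading eigenvector $\hat u$ of $\widehat H$, and return $\hat x\in\C_1^n$ with
$\hat x_i=\hat u_i/|\hat u_i|$ (any phase if $\hat u_i=0$).

\medskip
The global phases of the eigenvectors affect neither $W^{(k)}$ nor the
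correlations. For the analysis we choose them so that $(z^k)^*u^{(k)}\geq0$ and
$z^*\hat u\geq0$.

\section{Analysis}
\label{sec:analysis}

As in the theorem of Gao and Zhao, all pairs are observed. Our noise assumption
is slightly weaker than theirs, since the real and imaginary parts of an entry
may depend on each other.

\begin{assumption}
\label{assum:noise}
The data follow \eqref{eq:model} for a fixed $z\in\C_1^n$ and $\sigma>0$. Each
$\Delta^{(k)}$ is Hermitian with zero diagonal. Its entries above the diagonal
are independent and centered, and their real and imaginary parts have
sub-Gaussian norm at most $1$. The dependence between different channels is
arbitrary.
\end{assumption}

We quote two facts about independent, centered, real random variables $\xi_j$
of sub-Gaussian norm at most $1$
\citep[Theorems~2.6.3 and~4.4.5]{Vershynin2018}. There are absolute constants
$\kappa,C>0$ such that
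$\Prob(|\sum_jb_j\xi_j|>t\|b\|_2)\leq2e^{-\kappa t^2}$ for all real vectors $b$
and all $t>0$, and such that an $n\times n$ matrix of these variables has norm
at most $C\sqrt n$ with probability at least $1-2e^{-n}$. Put
$L=\max\{8/\sqrt\kappa,5C\}$. Then for $\Delta=\Delta^{(k)}$, any fixed
$v\in\C^n$ and any $t>0$,
\begin{align}
  \Prob\bigl(|e_i^*\Delta v|>Lt\|v\|_2\bigr)&\leq8e^{-4t^2},
  \label{eq:hoeffding}\\
  \Prob\bigl(\|\Delta\|_2>L\sqrt{n\log n}\bigr)&\leq4e^{-n}.
  \label{eq:norm}
\end{align}
For \eqref{eq:hoeffding}, split the complex sum into four real sums. For
\eqref{eq:norm}, apply the norm bound to the real and imaginary parts of the
upper triangle of $\Delta$. From now on, set
\[
  \delta=L\sigma\sqrt{\log n/n},\qquad c_0=1/(160L),
\]
so that $\sigma<c_0\sqrt{n/\log n}$ means $\delta<1/160$.

The first lemma treats Step~1 in a single channel. Its statement is that of
\citet[Theorem~8]{ZB2018}, up to the exponent in the probability. We derive it
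from \eqref{eq:coordinate}.

\begin{lemma}
\label{lem:entrywise}
Suppose that Assumption~\ref{assum:noise} holds and
$\sigma<c_0\sqrt{n/\log n}$. For each $k$ there is an event of probability
$1-\bigO(n^{-3})$ on which
\[
  \|u^{(k)}-z^k\|_\infty\leq8\delta
  \qquad\text{and}\qquad
  \max_{i,j}\bigl|W^{(k)}_{ij}-z_i^k\bar z_j^k\bigr|\leq20\delta.
\]
\end{lemma}

Since $K$ has no upper bound, these events need not all occur together. The
argument of \citet{GZ2019} uses the estimate in all channels at once, and a
union bound would cost a factor of $K$ in the failure probability. However,
Step~2 only needs the error to be small on average over $k$, and Markov's
inequality gives this for every $K$.

\begin{lemma}
\label{lem:peak}
Under the hypotheses of Lemma~\ref{lem:entrywise}, for every $K\geq1$, with
probability $1-\bigO(n^{-2})$,
\[
  \max_{i,j}\bigl|\widehat H_{ij}-z_i\bar z_j\bigr|\leq4/K.
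\]
\end{lemma}

The passage from this bound to the output of Step~3 is deterministic.

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{assum:noise} holds and
$\sigma<c_0\sqrt{n/\log n}$. For every $K\geq1$, with probability
$1-\bigO(n^{-2})$, the vectors computed by PPE-SPC satisfy
\[
  \Corr(\hat u,z)\geq1-\frac{C_3}{K^2}
  \qquad\text{and}\qquad
  \Corr(\hat x,z)\geq1-\frac{4C_3}{K^2},
\]
where $C_3=144$. On the same event, $\|\hat x-z\|_\infty\leq24/K$.
\end{theorem}

Theorem~\ref{thm:main} contains the main theorem of \citet{GZ2019}. That
theorem asserts the same two correlation bounds for some absolute $C_3$, with
probability $1-\bigO(n^{-\epsilon})$ for a fixed $\epsilon\in(0,2]$. It imposes
a gap condition and a lower bound on $K$, neither of which is needed here. It
also assumes $4c_0C_2<1-\sqrt2/\pi$, where $c_0$ and $C_2$ are unspecified
absolute constants such that, for $\sigma<c_0\sqrt{n/\log n}$, the entrywise
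error of $W^{(k)}$ is at most $C_2\sigma\sqrt{\log n/n}$ with probability
$1-\bigO(n^{-2-\epsilon})$. Our constants satisfy that inequality, with
$C_2=20L$ and $4c_0C_2=1/2$. Nothing depends on this particular choice. Any
pair allowed by their hypothesis makes the error less than $1/5$, and the
proofs of Lemma~\ref{lem:peak} and Theorem~\ref{thm:main} then apply unchanged,
with failure probability $\bigO(n^{-1-\epsilon})$.

\section{Extension to Other Observation Models}
\label{sec:extension}

Gao and Zhao reduce two further models to \eqref{eq:model} by rescaling the
data and shifting the diagonal, which preserves leading eigenvectors. The
resulting noise can have dependent real and imaginary parts, and
Assumption~\ref{assum:noise} allows this. Below we use that a real variable
bounded by $b$ has sub-Gaussian norm at most $2b$.

\medskip
\noindent\textbf{Incomplete graphs:} Let $H^{(k)}$ be the matrix
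\eqref{eq:model} multiplied entrywise by the adjacency matrix $A$ of an
independent Erd\H{o}s--R\'enyi graph with edge probability $p>0$. Then
$H^{(k)}/p+I-z^k(z^k)^*$ has zero diagonal and, above it, the independent
centered entries
\[
  (A_{ij}/p-1)z_i^k\bar z_j^k+\sigma A_{ij}\Delta^{(k)}_{ij}/p.
\]
With Step~2 run on all pairs, Theorem~\ref{thm:main} therefore applies with
$(2+\sigma)/p$ in place of $\sigma$.

\medskip
\noindent\textbf{Random corruption:} Independently for $i<j$, let $H_{ij}$
equal $z_i\bar z_j$ with probability $r>0$ and be uniform on the unit circle
otherwise. Put $H_{ii}=1$ and $H^{(k)}_{ij}=H_{ij}^k$. For $i<j$ the variables
$H^{(k)}_{ij}/r-z_i^k\bar z_j^k$ are centered and bounded by $2/r$, so
Theorem~\ref{thm:main} applies with $\sigma=4/r$.

\section{Conclusion}
\label{sec:conclusion}

The guarantee for PPE-SPC follows from the eigenvalue equation, two geometric
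series and standard concentration. We have not tried to optimize the
constants. Our argument does not address the iterative refinement stage of
\citet{GZ2019}, or the recovery they observe numerically at noise of order
$\sqrt n$, where the series estimate behind Lemma~\ref{lem:entrywise} is no
longer small.

\appendix

\section{Technical Proofs}
\label{sec:proofs}

We use the following observation twice. Let $y\in\C_1^n$, and let $E$ be
Hermitian with zero diagonal. Let $(\lambda,u)$ be a leading eigenpair of
$yy^*/n+E$, with phase chosen so that $c:=y^*u/n\in[0,1]$. The trace of this
matrix is $1$, so $\lambda>0$. Moreover,
\begin{equation}
\label{eq:basic}
  \lambda u=cy+Eu,\qquad \lambda\geq1-\|E\|_2,\qquad |\lambda-c|\leq\|E\|_2.
\end{equation}
The first relation is the eigenvalue equation. The second comes from the
Rayleigh quotient at $y$. The third follows by taking norms in the first,
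since $\|u\|_2=\|y\|_2$.

\subsection{Proof of Lemma~\ref{lem:entrywise}}

\begin{proof}
Take $y=z^k$, $E=\sigma\Delta^{(k)}/n$ and $u=u^{(k)}$. For a given $i$, write
\[
  E=B+ae_i^*+e_ia^*,
\]
where $a=Ee_i$ and $B$ is $E$ with its $i$th row and column set to zero. Then
$a$ and $B$ are independent. Conditionally on $B$, apply \eqref{eq:hoeffding}
with $v=B^my$ and $t=2^m\sqrt{\log n}$. This gives
\begin{equation}
\label{eq:coefficients}
  |a^*B^my|\leq\delta\,(2\|B\|_2)^m
\end{equation}
except with probability $8n^{-4^{m+1}}$. Summing over $i$ and $m\geq0$ and
using \eqref{eq:norm}, we obtain an event of probability $1-\bigO(n^{-3})$ on
which $\|E\|_2\leq\delta$ and \eqref{eq:coefficients} holds for all $i$ and
$m$.

On this event, $\|a\|_2\leq\delta$, $\|B\|_2\leq\delta$ and
$\lambda-2\delta\geq1-3\delta\geq1/2$. Hence
$R:=(\lambda I-B)^{-1}=\sum_{m\geq0}B^m/\lambda^{m+1}$ satisfies
\begin{equation}
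\label{eq:series}
  |a^*Ry|\leq\frac{\delta}{\lambda-2\delta}\leq2\delta,
  \qquad
  |a^*Ra|\leq\frac{\delta^2}{\lambda-\delta}\leq\delta.
\end{equation}
The eigenvalue equation reads $(\lambda I-B)u=cy+u_ia+(a^*u)e_i$. Multiply it
by $a^*R$. The last term vanishes, because $Re_i=e_i/\lambda$ and $a^*e_i=0$,
and we are left with
\[
  a^*u=c\,a^*Ry+u_i\,a^*Ra.
\]
Substituting this into the $i$th row, $\lambda u_i=cy_i+a^*u$, gives
\eqref{eq:coordinate}, or equivalently
\[
  (\lambda-a^*Ra)(u_i-y_i)=(c-\lambda+a^*Ra)\,y_i+c\,a^*Ry.
\]
By \eqref{eq:basic} and \eqref{eq:series}, the right side has modulus at most
$4\delta$, and $\lambda-a^*Ra\geq1/2$. Thus $|u_i-y_i|\leq8\delta$ for every
$i$, and $|u_i\bar u_j-y_i\bar y_j|\leq(1+8\delta)^2-1\leq20\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:peak}}

\begin{proof}
Let $N$ be the number of channels in which the event of
Lemma~\ref{lem:entrywise} fails, so that $\mathbb{E}N=\bigO(Kn^{-3})$. By
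Markov's inequality, $(n+1)N\leq K/20$ with probability $1-\bigO(n^{-2})$. The
entrywise error of $W^{(k)}$ is at most $n+1$ in these $N$ channels, because
$\|u^{(k)}\|_2^2=n$, and at most $20\delta<1/5$ in the others. On this event,
for all $i,j$,
\begin{equation}
\label{eq:average}
  \sum_{k=1}^K\bigl|W^{(k)}_{ij}-z_i^k\bar z_j^k\bigr|
  \leq\frac K5+\frac K{20}=\frac K4.
\end{equation}
Fix $i<j$ and put $\omega=z_i\bar z_je^{-\iota\hat\theta_{ij}}$. Since
$\hat\theta_{ij}$ maximizes $P_{ij}$, two uses of \eqref{eq:average} give
\[
  K-\frac K4\leq P_{ij}(\theta_i-\theta_j)\leq P_{ij}(\hat\theta_{ij})
  \leq\Bigl|\sum_{k=1}^K\omega^k\Bigr|+\frac K4.
\]
So the geometric sum has modulus at least $K/2$, and
\[
  \bigl|\widehat H_{ij}-z_i\bar z_j\bigr|=|1-\omega|
  =\frac{|1-\omega^K|}{\bigl|\sum_{k=1}^K\omega^k\bigr|}\leq\frac4K.
\]
The entries with $i>j$ follow by conjugation, and the diagonal entries are
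exact.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Work on the event of Lemma~\ref{lem:peak}, and take $y=z$,
$E=(\widehat H-zz^*)/n$ and $u=\hat u$ in \eqref{eq:basic}. Every entry of $E$
has modulus at most $4/(Kn)$. By Cauchy--Schwarz, $\|E\|_2\leq4/K$ and
$\|E\hat u\|_\infty\leq4/K$. Therefore $c\geq\lambda-4/K\geq1-8/K$, and
\[
  \|\lambda\hat u-z\|_\infty\leq(1-c)+\|E\hat u\|_\infty\leq12/K.
\]
Rounding costs a factor of two, as also observed by \citet{LYM2017}. Indeed,
$\hat x_i$ is a point of the unit circle nearest to $\lambda\hat u_i$, so
$|\hat x_i-\lambda\hat u_i|\leq|z_i-\lambda\hat u_i|$. Hence
$\|\hat x-z\|_\infty\leq24/K$.

Finally, for $v\neq0$ the squared distance from $z$ to the line $\C v$ is
$n(1-\Corr(v,z)^2)$, so
\[
  1-\Corr(v,z)\leq1-\Corr(v,z)^2\leq\|v-z\|_2^2/n\leq\|v-z\|_\infty^2.
\]
Taking $v=\lambda\hat u$ and $v=\hat x$ gives the bounds $144/K^2$ and
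$4\cdot144/K^2$.
\end{proof}

\end{document}
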